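# Undoing Manipulation with Placebo Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units manipulate the running variable of a regression discontinuity design, their true scores are lost. We show that placebo variables can identify the distribution of these scores without restricting its functional form or shape. Our main result covers four mechanisms, including bunching at a kink and manipulation that leaves only a jump in the density. The mechanism is known, effort is independent of the true score given an unobserved confounder, and some units of every type exert no effort. Under exclusion, regularity, completeness and bridge conditions, a placebo treatment and a placebo outcome identify the joint law of the true score, effort (up to the range of the score) and the untreated outcome below the cutoff. A single tax kink can therefore identify an entire distribution of elasticities. At a kink with bounded scores, no confounder and a complete, continuously distributed placebo treatment, identification holds if and only if some units do not respond. With finitely many types and a second placebo outcome, which may be binary, the mechanism need not be known, provided that manipulation is one-sided or confined to a minority and creates mass points only at the cutoff. For kinks with a bridge of known bounded variation, we give finite sample confidence bands.

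## 1 Introduction

Threshold rules invite strategic behavior. Graders find extra points for failing students (Dee et al., 2019), and taxpayers hold their incomes at the start of a bracket (Saez, 2010). A regression discontinuity design (RDD) treats this behavior as a threat (McCrary, 2008), while a bunching design treats it as the object of interest. Both lack the same variable: the score each unit would have had without the threshold.

Singh and Stewart (2025) show that placebo variables, ordinarily used to detect manipulation, can also correct the treatment effect for it. Their design compares units of the same unobserved type on either side of the cutoff. It excludes complete control of the score and does not recover what the manipulators did. Moreover, units just above the cutoff may have started far below it. If the true score affects the outcome, holding type fixed does not make them comparable to units just below.

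This paper asks whether placebo variables can recover the unmanipulated design itself. We give three answers.

First, they can for four basic mechanisms (Theorem 1). The effort distribution and the true score distribution are both nonparametric, and both may depend on an unobserved confounder, possibly continuous. Effort must be independent of the true score given the confounder. We also need completeness and bridge conditions, the latter of which requires some units not to respond. The argument rests on an accounting identity: the population at the cutoff is a signed linear combination of the populations below it, with coefficients that depend only on the effort distribution. Placebo variables reveal the coefficients, and the coefficients determine the effort distribution.

Second, non-responders are necessary at a kink (Theorem 2). Without them, every positive constant response fits the data, even with a complete, continuously distributed placebo treatment and no confounder.

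Third, a second placebo outcome that is monotone in the true score makes knowledge of the mechanism unnecessary (Theorem 3). This result takes finitely many types, and manipulation that is one-sided or confined to a minority, with mass points only at the cutoff. It identifies the joint law of true and reported scores. If manipulation is unconfounded given the true score and the type, it also identifies treatment effects at true scores where both treatments occur.

Work on manipulated RDD bounds the treatment effect (Gerard et al., 2020; Rosenman et al., 2019; Ishihara and Sawada, 2020) or extrapolates into the manipulated region under shape restrictions (Diamond and Persson, 2016). Work on noisy scores uses auxiliary data on the true score (Davezies and Le Barbanchon, 2017) or a known noise distribution (Eckles et al., 2020). Rokkanen (2015) uses measurements of a latent factor to extrapolate an unmanipulated RDD. Our assumptions are not nested with those of Singh and Stewart (2025). We allow complete control and an effect of the true score on outcomes, but we need completeness for the true score as well as the confounder, and our treatment effect results exclude a direct effect of the reported score.

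In the bunching literature, Blomquist et al. (2021) prove that a kink does not identify the elasticity when the ability distribution is unrestricted. Identification has been restored by restricting that distribution, through Tobit or conditional quantile models (Bertanha et al., 2023) or analyticity (Song, 2024). Frictions are usually viewed as a further obstacle, addressed with notches (Kleven and Waseem, 2013) or a model of diffuse bunching (Anagol et al., 2024). Here they are the source of identification.

We borrow several ideas. Bridge functions come from Miao et al. (2018). Moment conditions that eliminate an unrestricted latent distribution are the functional differencing of Bonhomme (2012). Without a confounder, our notch design reduces to the selection model of D'Haultfœuille (2010). Mazaheri et al. (2025) obtain moments of latent quantities recursively from proxies in finite mixtures. Theorem 3 is closest to Hu and Schennach (2008), whose third measurement must distinguish all latent states; ours need not.

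Section 2 gives an example. Sections 3 and 4 treat known and unknown mechanisms. Section 5 treats inference, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Example: Regraded exams

A student passes if her score reaches zero. Suppose a fraction $\pi$ of failing exams are left alone. On the others, the grader adds up to $t$ points and stops at the pass mark. Neither $\pi$ nor $t$ is known, and true scores follow an arbitrary density with bounded support.

Let $n_0$ be the share of reported scores at the pass mark, and $n_j$ the share in $[-jt,-(j-1)t)$. If $p_j$ is the share of true scores in that bin, then
$$n_0=(1-\pi)p_1,\qquad n_j=\pi p_j+(1-\pi)p_{j+1}.$$
With $\rho=(1-\pi)/\pi$, the unknown shares telescope:
$$n_0=\rho n_1-\rho^2n_2+\rho^3n_3-\cdots.\tag{1}$$

Equation (1) holds for every distribution of true scores. It therefore holds within each subgroup defined by a variable $Z$ that predicts the true score but does not affect the grader, such as an earlier machine-graded test. Each subgroup supplies another equation for $(\pi,t)$.

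In practice the number of added points varies, and lenient schools may teach different students. We therefore let added points follow an unknown distribution that depends on an unobserved school type $U$. A placebo outcome $W$, such as a past audit result, is a proxy for $U$.

The same model describes a tax kink at income $K$, where the marginal rate rises from $t_0$ to $t_1$. The score is $\log K$ minus log income. An attentive taxpayer above the kink with elasticity $e$ raises this score by $e\log\{(1-t_0)/(1-t_1)\}$, stopping at the kink. An inattentive taxpayer has effective elasticity zero.

## 3 Identification: Known mechanism

### 3.1 Notation

The cutoff is zero. Let $R$ be the true score, $S=-R$ the shortfall, and $D$ the reported score. Treatment is $A=1\{D\ge0\}$, and $Y=Y(A)$ for bounded potential outcomes $Y(0),Y(1)$. We observe $(D,Z,W,Y)$. All variables, including the confounder $U$, take values in standard Borel spaces.

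Units with $R\ge0$ report $D=R$. Each unit has an effort $\Delta\ge0$, and those with $R<0$ report
$$D=\begin{cases}R+\gamma\Delta,&\Delta<S,\\ \omega(R+\Delta),&\Delta\ge S.\end{cases}\tag{2}$$
The design $(\gamma,\omega)\in\{0,1\}^2$ is known.

| $(\gamma,\omega)$ | Failed attempts | Successful attempts | Example |
|---|---|---|---|
| $(1,0)$ | recorded | stop at the cutoff | kink |
| $(0,0)$ | discarded | stop at the cutoff | lump-sum notch |
| $(1,1)$ | recorded | overshoot | full regrade of failing exams |
| $(0,1)$ | discarded | overshoot | appeal that counts only if it succeeds |

When $\omega=1$, there is no mass point, and manipulators are hidden among the other treated units. When $\gamma=1$, scores on the untreated side are contaminated too.

Let $F_u$ be the law of $\Delta$ given $U=u$, and let $\pi_u=F_u(\{0\})$ be the share of non-responders. For a law $F$, define
$$(T_F\varphi)(s)=\int_{[0,s)}\varphi(s-\gamma\delta)\,F(d\delta),\qquad s>0.$$
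This operator is a convolution if $\gamma=1$, and multiplication by $F[0,s)$ if $\gamma=0$.

### 3.2 Assumptions

**Assumption 1 (Placebo variables).** Given $U$, the three blocks $\Delta$, $W$ and $(R,Z,Y(0),Y(1))$ are mutually independent.

Effort may be correlated with the true score and the outcomes through $U$. The placebo treatment $Z$ may affect both the true score and the outcomes.

**Assumption 2 (Regularity).** For some $L\in(0,\infty]$, $R>-L$ almost surely. Given $U=u$, $(R,Z)$ has a density $g(r,z\mid u)$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure $\mu$. If $\omega=1$, then in addition:

- (a) on $(0,\infty)$, $F_u$ has a density $f_u$ that is bounded uniformly in $u$;
- (b) the map $r\mapsto g(r,\cdot\mid\cdot)$ is continuous at zero in $L^1(\mu\otimes P_U)$.

Condition (b) is the usual premise that nothing would jump without manipulation. The designs with $\omega=0$ require no continuity.

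Let $\lambda$ be Lebesgue measure on $[0,L)$, plus a unit mass at zero if $\omega=1$.

**Assumption 3 (Completeness).** If $\chi$ is bounded and
$$\iint\chi(s,u)\,g(-s,z\mid u)\,\lambda(ds)\,P_U(du)=0\quad\text{for }\mu\text{-almost every }z,$$
then $\chi=0$ almost everywhere with respect to $\lambda\otimes P_U$.

This implies that the density $p(s\mid u)$ of $S$ given $U$ is positive almost everywhere with respect to $\lambda\otimes P_U$. Given such positivity and Euclidean $U$, it holds when $Z$ equals $(R,U)$ plus independent nondegenerate Gaussian noise, because Gaussian convolution is injective on finite signed measures.

The next definition generalizes the coefficients in (1).

**Definition 1 (Balancing curve).** Let $F$ have mass $\pi$ at zero and, if $\omega=1$, a bounded density $f$ elsewhere. A bounded function $\kappa$ on $[0,L)$ *balances* $F$ if, for almost every $s\in(0,L)$,
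$$\begin{aligned}&T_F\kappa(s)=F[s,\infty)&&\text{when }\omega=0,\\ &\pi\kappa(0)=1\ \text{ and }\ T_F\kappa(s)=\{1-\gamma\kappa(0)\}f(s)&&\text{when }\omega=1.\end{aligned}$$

**Lemma 1 (Balance).**

- (a) If $\pi>0$, then $T_F$ is injective on $L^\infty(0,L)$. If also $L<\infty$, or $\pi>1/2$, or $\gamma=0$, then a balancing curve exists.
- (b) If a balancing curve exists, then $\pi>0$, and for each finite $r>0$ there is a bounded $\psi$ with $T_F\psi=1_{(0,r]}$ on $(0,L)$.
- (c) If one curve balances two laws, the laws agree on $[0,L)$.

**Assumption 4 (Confounding bridges).** There is a bounded measurable function $\kappa_u(x)$ such that $\kappa_u$ balances $F_u$ for each $u$. For each $j\ge1$, there is a bounded measurable $h_j$ such that
$$\mathbb E\{h_j(x_1,\dots,x_j,W)\mid U=u\}=\kappa_u(x_1)\cdots\kappa_u(x_j).$$

**Example 1 (Finitely many types).** Let $U$ and $W$ take finitely many values, and let the matrix $\mathbb P(W=w\mid U=u)$ have rank equal to the number of types. Every function of $U$ is then the conditional mean of a function of $W$. By Lemma 1, Assumption 4 holds if every $\pi_u>1/2$. When $L<\infty$ or $\gamma=0$, it suffices that every $\pi_u>0$. ◁

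**Example 2 (A continuum of types).** In the kink design, let $\Delta=0$ with probability $\pi\in(0,1)$, and otherwise let $\Delta$ be exponential with rate $U$. Integration shows that $\kappa_u(x)=\rho e^{-ux/\pi}$ balances $F_u$, where $\rho=(1-\pi)/\pi$. Let $W=U+\varepsilon\ge0$, where $\varepsilon$ is bounded, mean zero and independent of $U$. Then
$$h_j=\rho^je^{-vW}/\mathbb E(e^{-v\varepsilon}),\qquad v=(x_1+\dots+x_j)/\pi,$$
is a bridge. It is bounded by $\rho^j$ by Jensen's inequality. ◁

### 3.3 Main identification result

The data determine a measure $Q_+$ for the population at the cutoff and a measure $Q_-$ for the populations below it. Write $q_d(dz,dw)=f_D(d)\,\mathbb P(dz,dw\mid D=d)$, where $f_D$ is the density of $D$. Set
$$Q_+(dz,dw)=\begin{cases}\mathbb P(D=0,dz,dw),&\omega=0,\\ \lim_{d\downarrow0}q_d(dz,dw),&\omega=1.\end{cases}$$
Let $Q_-(dx,dz,dw)$ be the law of $(-D,Z,W)$ restricted to $\{D<0\}$. If $\omega=1$, add the measure $\lim_{d\uparrow0}q_d$ at $x=0$. Appendix A shows that both limits exist in total variation.

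**Lemma 2 (Factuals).** Suppose Assumptions 1–3 hold. For bounded $b$ and $h$, put $\beta_u=\mathbb E\{b(W)\mid U=u\}$ and $\eta_u(x)=\mathbb E\{h(x,W)\mid U=u\}$. The observable equation
$$\int\xi(z)b(w)\,dQ_+=\int\xi(z)h(x,w)\,dQ_-\quad\text{for all bounded }\xi\tag{3}$$
holds if and only if, for almost every $u$ and almost every $s\in(0,L)$,
$$\begin{aligned}&T_{F_u}\eta_u(s)=\beta_uF_u[s,\infty)&&\text{when }\omega=0,\\ &\pi_u\eta_u(0)=\beta_u\ \text{ and }\ T_{F_u}\eta_u(s)=\{\beta_u-\gamma\eta_u(0)\}f_u(s)&&\text{when }\omega=1.\end{aligned}\tag{4}$$

Solving (3) with $b=1$ gives a function of $W$ whose conditional mean is the balancing curve. This does not yet give the effort distribution, which is nonlinear in the curve. We therefore put the solution back into (3) as $b$ and repeat. The recursion produces every moment of the random curve $\kappa_U$.

Let $\tau_0=\mathbb E\{Y(1)-Y(0)\mid D=0\}$, the parameter of Singh and Stewart (2025), read as a right limit when $\omega=1$.

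**Theorem 1 (Undoing manipulation).** Suppose Assumptions 1–4 hold. Every model with the same design that satisfies Assumptions 1–3 and generates the same law of $(D,Z,W,Y)$ has the same $L$ and the same joint law of
$$\big(R,\ \min(\Delta,L),\ Z,\ Y(0)\big)\quad\text{on }\{R<0\}.$$
If $\omega=0$ and $\mathbb P(D=0)>0$, then $\tau_0$ is identified. If $\omega=1$, then $\tau_0$ is identified among the models in which $r\mapsto\mathbb E\{Y(a)\mid R=r\}$ is continuous at zero for $a=0,1$.

The competing model may have a different space of types, and it is not assumed to have non-responders or bridges. When $L=\infty$, the whole effort distribution is identified.

When $\omega=0$, units with $D>0$ are truthful. The theorem then recovers the entire law of scores and outcomes that would have been observed without manipulation. In the kink design the answer is explicit:
$$\mathbb P(R<-r)=\mathbb E\big[\{1+h_1(-D-r,W)\}1\{D<-r\}\big],\qquad r\ge0.\tag{5}$$
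The weights that count the units who started below the actual cutoff, once shifted, count those who started below any lower cutoff. Equation (5) is a special case of (9) in Appendix D.

### 3.4 Necessity

**Theorem 2 (Non-responders are necessary).** Consider the kink design with constant $U$. Suppose Assumptions 1–3 hold, $Z$ has no atoms, and $\mathbb P(D<0)>0$. If $\mathbb P(\Delta=0)=0$, then for every $t>0$ there is an observationally equivalent model that satisfies Assumptions 1–3 and has $\Delta\equiv t$.

Consequently, when $L<\infty$, the law of $(R,\min(\Delta,L))$ on $\{R<0\}$ is identified under Assumptions 1–3 if and only if $\mathbb P(\Delta=0)>0$.

The impossibility result of Blomquist et al. (2021) thus survives a complete covariate and heterogeneous elasticities, even elasticities arbitrarily close to zero. In this setting with bounded scores, it fails exactly when some units do not respond.

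Knowledge of the design cannot simply be dropped either.

**Proposition 1 (Kink or notch).** Take a kink model satisfying Assumptions 1–3, with constant $U$, $L=\infty$ and the effort law of Example 2. There is an observationally equivalent notch model satisfying Assumptions 1–4 with a different law of $R$.

## 4 Identification: Unknown mechanism

We now discard (2) and Assumptions 1–4. Who moves, and where, may depend on both the true score and the type. In exchange we observe a second placebo outcome $V$, such as an indicator for passing another exam.

**Assumption 5 (Two placebo outcomes).**

- (a) Given $(R,U)$, the blocks $Z$, $V$ and $(D,W,Y)$ are mutually independent. Given $U$, $W$ is independent of $(R,D)$.
- (b) $U$ and $W$ satisfy the finiteness and rank conditions of Example 1.
- (c) $V$ is bounded, and $r\mapsto\mathbb E(V\mid R=r,U=u)$ is strictly monotone for each $u$.
- (d) If $\chi$ is bounded and $\mathbb E\{\chi(R,U)\mid Z\}=0$, then $\chi(R,U)=0$ almost surely.

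**Assumption 6 (Truthful units).** $\mathbb P(R=0)=0$, and $\pi(R,U):=\mathbb P(D=R\mid R,U)\ge\pi_0>0$. Given $(R,U)$, the law of $D$ has no atoms outside $\{R,0\}$. Either $\pi_0>1/2$, or $D\ne R$ implies $R<0\le D$.

The first alternative allows manipulation in both directions and on both sides of the cutoff. The second is one-sided manipulation, with any positive lower bound on the truthful share. In neither case does the researcher know which units are truthful.

**Theorem 3 (Unknown mechanism).**

- (i) Under Assumptions 5 and 6, the law of $(D,Z,W,V,Y)$ identifies the joint law of $(R,D,Z,W,Y)$.
- (ii) Suppose also that $D$ is independent of $(W,Y(0),Y(1))$ given $(R,U)$. Then $\mathbb E\{Y(a)\mid R\}$ is identified on any set of true scores on which $\mathbb P(A=a\mid R,U)>0$ is maintained.

Overlap is automatic for $a=1\{R\ge0\}$. Part (ii) therefore recovers the regression function of the unmanipulated RDD, and hence its jump at the cutoff. Where every type crosses with positive probability, it also recovers $\mathbb E\{Y(1)-Y(0)\mid R=r\}$. An unmanipulated sharp RDD has no treated units at these scores, so manipulation extends the range over which effects can be learned.

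## 5 Estimation and inference

We return to the kink design, with $W$ taking finitely many values and an i.i.d. sample of size $n$. For a known function $\varphi$ with $|\varphi|\le1$, the target is
$$\theta(r)=\mathbb E[\varphi\{Y(0)\}1\{R<-r\}],\qquad r\ge0.$$
The choice $\varphi=1$ gives the distribution of true scores. With outcomes scaled to $[-1,1]$, the choice $\varphi(y)=y$ gives $\tau_0=[\mathbb E(Y1\{D\le0\})-\theta(0)]/\mathbb P(D=0)$.

### 5.1 Algorithm

For signed measures $\nu=(\nu_w)$ on $[0,\infty)$, let $\|\nu\|$ be the sum of their total variations. Put $k_\nu(x,w)=\nu_w[0,x)$, which is zero for $x\le0$.

**Assumption 7 (Bounded variation).** For a known $M$, there is $\nu^0$ with $\|\nu^0\|\le M$ such that $\mathbb E\{k_{\nu^0}(\cdot,W)\mid U=u\}-1$ balances $F_u$ for each $u$.

In Example 1 with every $\pi_u>1/2$, some finite $M$ works. Indeed, $1+\kappa_u$ is the distribution function of the convolution inverse of $F_u$, whose Neumann series has total variation at most $1/(2\pi_u-1)$.

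Let $\Phi$ be the feature map of a separable reproducing kernel Hilbert space $\mathcal H$ of functions of $Z$, with $\|\Phi\|\le1$. We require $m\mapsto\int\Phi\,dm$ to be injective on finite signed measures, as it is for the Gaussian kernel. Writing $\mathbb E_n$ for the sample mean, define
$$\hat m(\nu)=\mathbb E_n\big[\Phi(Z)\{k_\nu(-D,W)-1\{D\le0\}\}\big],\qquad \hat\theta_\nu(r)=\mathbb E_n\{\varphi(Y)k_\nu(-D-r,W)\}.$$
For $\alpha\in(0,1)$, set
$$\epsilon_n=\frac{2\sqrt{10}+2\sqrt{\log(1/\alpha)}}{\sqrt n},\qquad \mathcal N_n=\{\nu:\|\nu\|\le M,\ \|\hat m(\nu)\|\le(M+1)\epsilon_n\},$$
$$C_n(r)=\Big[\inf_{\nu\in\mathcal N_n}\hat\theta_\nu(r)-M\epsilon_n,\ \sup_{\nu\in\mathcal N_n}\hat\theta_\nu(r)+M\epsilon_n\Big].$$
Each endpoint solves a finite dimensional convex program. No bandwidth in the running variable or excluded window is chosen. Kernel moment criteria of this kind are standard for bridge functions (Kallus et al., 2021).

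### 5.2 Coverage and length

**Theorem 4 (Confidence band).** In the kink design, suppose Assumptions 1, 2 and 7 hold. For every $n$, the following hold together with probability at least $1-\alpha$.

- (i) $\theta(r)\in C_n(r)$ for all $r\ge0$.
- (ii) If Assumption 3 holds, the lengths of all $C_n(r)$ are bounded by one deterministic sequence that tends to zero.
- (iii) Suppose that for a given $r$, some $b\in\mathcal H$ satisfies
$$\mathbb E\{b(Z)\mid S=s,U=u\}\,p(s\mid u)=\mathbb E[\varphi\{Y(0)\}\mid S=s+r,U=u]\,p(s+r\mid u)$$
for almost every $s>0$ and $u$. Then $C_n(r)$ has length at most $4\{(M+1)\|b\|+M\}\epsilon_n$.

Coverage does not require completeness. Part (iii) gives length of order $n^{-1/2}$ under a range condition of the type studied by Severini and Tripathi (2012). We claim no rate without it.

## 6 Discussion

Under the conditions above, placebo variables identify the unmanipulated score and the strategic response, in addition to the treatment effect. With a known mechanism, the placebo pair of Singh and Stewart (2025) suffices. With an unknown mechanism and finitely many types, one more placebo outcome suffices. Both results depend on units that do not respond.

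The main cost is completeness, which requires a placebo treatment that is informative about the true score and the confounder jointly. Theorem 1 also requires the effort distribution of each type to be the same at all true scores below the cutoff. Our inference result covers only the kink design, and its constants are conservative. Estimation in the remaining designs is open.

## Appendix A. Identification proof

### A.1 Balance

*Proof of Lemma 1.*

(a) If $\gamma=0$, then $T_F$ multiplies by $F[0,s)\ge\pi$, so it is invertible. If $\gamma=1$, write $T_F=\pi I+G$, where $G$ is convolution with the restriction of $F$ to $(0,\infty)$. On $L^\infty(0,\ell)$ with $\ell$ finite, use the equivalent norm $\operatorname{ess\,sup}e^{-cs}|\varphi(s)|$. In this norm,
$$\|G\|\le\int_{(0,\infty)}e^{-c\delta}F(d\delta)<\pi$$
for large $c$. So $T_F$ is invertible on each $L^\infty(0,\ell)$, and hence injective on $L^\infty(0,L)$. If $\pi>1/2$, then $\|G\|\le1-\pi<\pi$ in the ordinary norm, which gives invertibility for $L=\infty$ too. The right sides in Definition 1 are bounded, so invertibility yields a balancing curve.

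(b) Let $\omega=0$. Since $T_F1(s)=F[0,s)$, balance is equivalent to
$$T_F(1+\kappa)=1.\tag{6}$$
Hence $1\le(1+\|\kappa\|_\infty)F[0,s)$, and letting $s\downarrow0$ gives $\pi>0$. For fixed $\gamma$, the operators $T_F$ commute with one another. Let $T_r$ be the operator of a point mass at $r$. Then $\psi=(I-T_r)(1+\kappa)$ satisfies $T_F\psi=1-T_r1=1_{(0,r]}$.

Let $\omega=1$. Then $\pi=1/\kappa(0)>0$. If $\gamma=0$ or $\pi=1$, then $T_F$ is invertible. Otherwise, put $\varphi=1_{(0,r]}$ and $\psi=\varphi/\pi+(\kappa*\varphi)/(1-\pi)$. This function is bounded, and
$$T_F\psi=\varphi+\frac{f*\varphi}{\pi}+\frac{1-1/\pi}{1-\pi}\,f*\varphi=\varphi.$$

(c) Suppose $\kappa$ balances $F$ and $F'$. If $\omega=0$, then (6) and commutativity give
$$T_{F'}1=T_{F'}T_F(1+\kappa)=T_FT_{F'}(1+\kappa)=T_F1,$$
so the distribution functions agree on $[0,L)$. If $\omega=1$, both laws have mass $1/\kappa(0)$ at zero. If this mass is one, we are done. Otherwise $c=1-\gamma\kappa(0)\ne0$, and subtracting the two balance equations gives
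$$|c|\,|f(s)-f'(s)|\le\|\kappa\|_\infty\int_0^s|f(\delta)-f'(\delta)|\,d\delta,$$
where $f'$ is the density of $F'$. Gronwall's inequality gives $f=f'$ on $(0,L)$. ∎

### A.2 Factuals

*Proof of Lemma 2.* We express each side of (3) as
$$\iiint\xi(z)\chi(s,u)g(-s,z\mid u)\,\lambda(ds)P_U(du)\mu(dz)$$
for a bounded $\chi$. By Assumption 3, equation (3) holds exactly when the two functions $\chi$ agree.

1. Let $\omega=0$. By Assumption 1 and (2), the left side has $\chi=\beta_uF_u[s,\infty)$ and the right side has $\chi=T_{F_u}\eta_u(s)$. Equating them gives (4).

2. Let $\omega=1$, and suppress $(z,u)$. The density of $(D,Z)$ given $U$ is
$$\begin{aligned}&g(d)+\int_d^\infty g(d-\delta)f(\delta)\,d\delta&&\text{for }d>0,\\ &\pi g(d)+\gamma\int_0^\infty g(d-\delta)f(\delta)\,d\delta+(1-\gamma)g(d)\int_0^{|d|}f(\delta)\,d\delta&&\text{for }d<0.\end{aligned}$$
Put $H=\int_0^Lg(-s)f(s)\,ds$. Translation is continuous in $L^1$ and $f$ is bounded. With Assumption 2(b), the two expressions converge in $L^1(\mu\otimes P_U)$ to $g(0)+H$ and $\pi g(0)+\gamma H$ as $d\to0$. Since $W$ is independent of $(D,Z)$ given $U$, the limits of $q_d$ exist in total variation.

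3. The left side of (3) therefore has $\chi(0,u)=\beta_u$, and $\chi(s,u)=\beta_uf_u(s)$ for $s>0$. The right side has $\chi(0,u)=\pi_u\eta_u(0)$, and $\chi(s,u)=\gamma\eta_u(0)f_u(s)+T_{F_u}\eta_u(s)$ for $s>0$. Equating them gives (4). ∎

### A.3 Main result

*Proof of Theorem 1.* Primes mark a competing model. Set $h_0=1$, and extend each $h_j$ by zero to arguments of size $L$ or more.

1. *The bridges are valid in the competing model.* Fix $x_2,\dots,x_j$, and take $b=h_{j-1}(x_2,\dots,x_j,\cdot)$ and $h=h_j(\cdot,x_2,\dots,x_j,\cdot)$. In the true model $\eta_u=\beta_u\kappa_u$, so (4) holds, and so does (3). Equation (3) depends only on the observed law. By Lemma 2, (4) also holds in the competing model.

   For $j=1$, this says that $\kappa'_u=\mathbb E'\{h_1(\cdot,W)\mid U'=u\}$ balances $F'_u$ on $[0,L')$ for almost every $u$. By Lemma 1(b), almost every type has non-responders in both models. Since the densities of the shortfall are positive, $L$ and $L'$ both equal the essential supremum of $-D$.

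   For general $j$, the function $\eta'_u-\beta'_u\kappa'_u$ solves (4) with $\beta_u$ replaced by zero. It vanishes $\lambda$-almost everywhere by Lemma 1(a) and $\pi'_u>0$. Induction and Fubini's theorem give, almost everywhere,
$$\mathbb E'\{h_j(x_1,\dots,x_j,W)\mid U'=u\}=\kappa'_u(x_1)\cdots\kappa'_u(x_j).$$

2. *The balancing curve is identified jointly with the data.* Choose a dense sequence $(e_i)$ in the unit ball of $L^1(\lambda)$. Let $K=(\int\kappa_Ue_i\,d\lambda)_{i\ge1}$, and define $K'$ likewise. Both lie in one compact cube. For a monomial $P(K)=K_{i_1}\cdots K_{i_j}$, define
$$b_P(w)=\int h_j(x_1,\dots,x_j,w)\,e_{i_1}(x_1)\cdots e_{i_j}(x_j)\,d\lambda^{\otimes j}.$$
By step 1, the conditional mean of $b_P(W)$ given the type is $P(K)$ in one model and $P(K')$ in the other. In both, $W$ is independent of $(D,Z,Y)$ given the type. Hence, for bounded $\xi$,
$$\mathbb E\{P(K)\xi(D,Z,Y)\}=\mathbb E\{b_P(W)\xi(D,Z,Y)\}=\mathbb E'\{P(K')\xi(D,Z,Y)\}.$$
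By the Stone–Weierstrass theorem, $(K,D,Z,Y)$ and $(K',D,Z,Y)$ have the same law.

3. *The same holds for the effort distribution.* Let $\bar F$ be the law of $\min(\Delta,L)$ given the type. Remove null sets, and form the disjoint union of the two type spaces. On this union, $K$ determines the curve, which determines $\bar F$ by Lemma 1(c).

   This dependence is measurable. For a Borel set $B$ of laws, the images under $K$ of $\{\bar F\in B\}$ and of its complement are disjoint analytic sets. Lusin's separation theorem separates them by a Borel set. So $\bar F$ is one Borel function of $K$ in both models, and $(\bar F,D,Z,Y)$ has the same law in both.

4. *Deconvolution.* Given $\bar F=F$, the variable $\min(\Delta,L)$ has law $F$ and is independent of $(R,Z,Y(0))$. Take $\psi$ from Lemma 1(b). Since $Y=Y(0)$ on $\{D<0\}$,
$$\mathbb E[\xi(Z,Y(0))1\{0<S\le r\}\mid\bar F=F]=\mathbb E[\xi(Z,Y)\psi(-D)1\{D<0\}\mid\bar F=F].$$
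By step 3, for almost every $F$ the right side is common to both models, for all $r$ and all bounded $\xi$. This identifies the law of $(\bar F,R,Z,Y(0))$ on $\{R<0\}$, and hence the law in the theorem.

5. *The treatment effect.* If $\omega=0$, then $\{D=0\}=\{\min(\Delta,L)\ge S>0\}$ almost surely. Step 4 gives the mean of $Y(0)$ on this event, and the mean of $Y(1)$ is observed.

   If $\omega=1$, then for $d>0$,
$$f_D(d)\mathbb E\{Y(a)\mid D=d\}=f_R(d)\mathbb E\{Y(a)\mid R=d\}+\mathbb E[Y(a)f_U(S+d)1\{S>0\}].$$
By the assumed continuity and continuity of translation in $L^1$, the right side converges as $d\downarrow0$ to its value at $d=0$. For $a=0$, step 4 identifies the first term as a limit from the left, and it identifies the second directly. For $a=1$, the left side is observed. Finally, the limit of $f_D(d)$ is observed and is at least $f_R(0)$, which is positive by Assumption 3. ∎

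## Appendix B. Necessity proofs

We use the convolution theorem of Titchmarsh (1926). If two integrable functions on $(0,\ell)$ have convolution zero almost everywhere there, then they vanish almost everywhere on $(0,\ell_1)$ and $(0,\ell_2)$ respectively, for some $\ell_1+\ell_2\ge\ell$.

*Proof of Theorem 2.* Let $c$ be the smallest point in the support of $F$. Then $c<L$ because $\mathbb P(D<0)>0$, and $-D<L-c$ almost surely. Define
$$(\mathcal G\zeta)(z)=\int_0^L\zeta(s)g(-s,z)\,ds,\qquad B(z)=\int_0^LF[s,\infty)g(-s,z)\,ds.$$

1. *Functions outside the range of $\mathcal G$.* The operator $\mathcal G:L^\infty(0,L)\to L^1(\mu)$ is compact. Indeed, its norm is at most $\|g\|_1$, and $g$ is an $L^1$ limit of finite sums of products.

   The measure $B\,d\mu$ is the law of $Z$ restricted to $\{D=0\}$. It is nonzero and has no atoms, so there are disjoint sets $E_1,E_2,\dots$ of positive measure. We claim that each $E_j$ supports a bounded function $b_j$ such that $Bb_j$ is outside the range of $1_{E_j}\mathcal G$.

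   Suppose not, and let $\mathcal K$ be the compact closure of the image of the unit ball under $1_{E_j}\mathcal G$. The closed, convex, symmetric sets $\{b:Bb\in n\mathcal K\}$ then cover $L^\infty(E_j,B\,d\mu)$. By Baire's theorem one of them contains a ball around zero, so $b\mapsto Bb$ is compact. But a Rademacher sequence on $E_j$ has images at a fixed positive distance from one another, a contradiction. Rescale so that $|b_j|\le1/2$.

2. *The competing model.* Put $\Delta'=t$ and $Y'(0)=Y'(1)=Y$, and keep $(Z,W)$. On $\{D>0\}$, put $R'=D$. On $\{D<0\}$, put $S'=t-D$. On $\{D=0\}$, draw $S'$ given $Z=z$ from the density
$$t^{-1}\Big\{1+\sum_{j\ge1}b_j(z)c_j(s)\Big\},\qquad0<s<t,$$
where $c_0=1,c_1,c_2,\dots$ is the cosine basis on $(0,t)$, scaled so that $\|c_j\|_\infty=1$. At most one term of the sum is nonzero. This model reproduces the data and satisfies Assumptions 1 and 2 with $L'=t+L-c$.

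3. *Completeness.* Let a bounded $\chi$ satisfy the equation of Assumption 3 in the competing model. Put $\chi_j=t^{-1}\int_0^t\chi c_j$, and put $\varphi(x)=\chi(t+x)$ for $0<x<L-c$, extended by zero. The equation reads
$$\mathcal G\zeta+B\sum_{j\ge1}\chi_jb_j=0,\qquad\zeta(s)=T_F\varphi(s)+\chi_0F[s,\infty).$$
Restricting to $E_j$ shows that $\chi_j=0$ for $j\ge1$. Hence $\chi=\chi_0$ on $(0,t)$ and $\mathcal G\zeta=0$. Completeness of the original model gives $\zeta=0$.

   Since $F$ has no mass at zero, $\zeta(s)\to\chi_0$ as $s\downarrow0$. So $\chi_0=0$ and $T_F\varphi=0$. Integrating, the convolution of $\varphi$ with the distribution function of $F$ vanishes on $(0,L)$. That distribution function is positive beyond $c$. Titchmarsh's theorem, applied on each finite interval $(0,\ell)\subseteq(0,L)$, gives $\varphi=0$ on $(0,L-c)$. Thus $\chi=0$.

4. *The equivalence.* When $L<\infty$, different values of $t$ give different supports for $R'$, so identification fails. If instead $\mathbb P(\Delta=0)>0$, Lemma 1(a) provides a curve $\kappa$. Assumption 4 then holds with $h_j=\prod_i\kappa(x_i)$, and Theorem 1 applies. ∎

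*Proof of Proposition 1.* The curve $\kappa(x)=\rho e^{-ux/\pi}$ decreases strictly to zero. Hence $F'[0,s)=1/\{1+\kappa(s)\}$ defines a law with mass $\pi$ at zero, and $\kappa$ balances it in the notch design.

Leave units with $R\ge0$ unchanged. On $\{S'>0\}$, give $(S',Z,Y'(0))$ the law of $(-D,Z,Y)$ on $\{D<0\}$, weighted by $1+\kappa(-D)$. Draw $Y'(1)$ from the law of $Y$ given $Z$ and $D=0$. Draw $\Delta'\sim F'$ and $W$ independently of these variables.

Units that stay reproduce the data on $\{D<0\}$. Units that move reproduce the data on $\{D=0\}$, by (3) with $b=1$ and $h=\kappa$. If $\chi$ satisfies the equation of Assumption 3 in the new model, completeness of the original model gives $T_F\{(1+\kappa)\chi\}=0$. So $\chi=0$ by Lemma 1(a). Finally, for $r>0$, equation (5) gives
$$\mathbb P'(S'>r)=\mathbb E[\{1+\kappa(-D)\}1\{D<-r\}]<\mathbb E[\{1+\kappa(-D-r)\}1\{D<-r\}]=\mathbb P(S>r).\qquad∎$$

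## Appendix C. Unknown mechanism proof

*Proof of Theorem 3.* Fix two observationally equivalent models. We construct bridges in the first and show that they are valid in the second. In each model, let $J=\mathbb E(V\mid R,U)$ and $N=1\{D=R\}$.

1. *Every bounded $\chi(R,U)$ equals $\mathbb E\{h(D,W)\mid R,U\}$ for a bounded $h$.* Fix $u$, and write
$$\mathbb E\{\eta(D)\mid R=r,U=u\}=\pi(r,u)\eta(r)+(G_u\eta)(r),$$
where $G_u$ integrates over $\{D\ne R\}$. On the null set of $r$ where Assumption 6 fails, and at $r=0$, choose the version $D=r$.

   If $\pi_0>1/2$, the map $\eta\mapsto\{\chi(\cdot,u)-G_u\eta\}/\pi(\cdot,u)$ is a contraction in the supremum norm, with modulus at most $(1-\pi_0)/\pi_0$. Let $\eta_u$ be its fixed point. In the one-sided case, set $\eta_u=\chi(\cdot,u)$ on $[0,\infty)$ and $\eta_u=\{\chi(\cdot,u)-G_u\eta_u\}/\pi(\cdot,u)$ on $(-\infty,0)$. This is explicit, since $G_u\eta_u$ uses only values on $[0,\infty)$.

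   By the rank condition, some bounded $h$ has $\mathbb E\{h(d,W)\mid U=u\}=\eta_u(d)$. By Assumption 5(a), it is the required function.

2. *The law of $(J,D,Z,W,Y)$ is identified.* Let $h_0$ be any bounded function of $(D,W,Y)$. Using step 1, choose bounded $h_j(D,W)$ with $\mathbb E(h_j\mid R,U)=J^j\,\mathbb E(h_0\mid R,U)$. Assumption 5(a) gives the observable equations
$$\mathbb E(h_j-Vh_{j-1}\mid Z)=0,\qquad j\ge1.\tag{7}$$
In the second model, (7) and Assumption 5(a,d) give $\mathbb E(h_j\mid R,U)=J\,\mathbb E(h_{j-1}\mid R,U)$. So in both models, for bounded $\xi$,
$$\mathbb E\{J^jh_0\,\xi(Z)\}=\mathbb E\{h_j\,\xi(Z)\}.$$
The right side is observed. Since $J$ is bounded, these moments determine the joint law.

3. *$N$ is an identified function of $(J,D)$.* By Assumption 5(c), $R=r(J,U)$ for a measurable function $r$. Given $J$, the pair $(R,U)$ thus takes finitely many values. By Assumption 6, the nonzero atoms of the law of $D$ given $J$ are exactly the values of $R$ that have positive probability given $J$.

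   A truthful unit reports one of these values almost surely. An untruthful unit almost surely does not, because its report has no atoms other than zero. So $N$ indicates that $D$ is a nonzero atom of its conditional law given $J$. By step 2, this rule is the same in both models.

4. *The law of $(R,D,Z,W,Y)$ is identified.* For bounded $h_0(D,W,Y)$, the rank condition and $R=r(J,U)$ provide a bounded $k$ with
$$\mathbb E\{k(J,W)\mid R,U\}=\mathbb E(h_0\mid R,U)/\pi(R,U).$$
Then $Nk(J,W)-h_0$ has mean zero given $(R,U,Z)$ in the first model, and hence given $Z$. By steps 2 and 3, it has mean zero given $Z$ in the second model. By Assumption 5(a,d), it has mean zero given $(R,U,Z)$ there too. Multiply by a bounded $\xi(R,Z)$ and use $R=D$ on $\{N=1\}$. In both models,
$$\mathbb E\{\xi(R,Z)h_0(D,W,Y)\}=\mathbb E\{\xi(D,Z)Nk(J,W)\}.$$
The right side is identified, which proves (i).

5. *Potential outcomes.* By the rank condition, choose a bounded $b_a$ with $\mathbb E\{b_a(R,W)\mid R,U\}=\mathbb E\{Y(a)\mid R,U\}$ in the first model. In either model,
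$$\mathbb E[1\{A=a\}\{Y-b_a(R,W)\}\mid R,U,Z]=\mathbb P(A=a\mid R,U)\,\mathbb E\{Y(a)-b_a(R,W)\mid R,U\}.\tag{8}$$
This vanishes in the first model. By (i), its mean given $Z$ vanishes in the second, so (8) vanishes there by completeness. On the overlap set, both models therefore satisfy $\mathbb E\{Y(a)\mid R\}=\mathbb E\{b_a(R,W)\mid R\}$. The right side is identified by (i). ∎

## Appendix D. Inference proof

*Proof of Theorem 4.* Let $m(\nu)$ and $\theta_\nu(r)$ be the population versions of $\hat m(\nu)$ and $\hat\theta_\nu(r)$.

1. *Population identities.* Put $\eta_u(x)=\mathbb E\{k_\nu(x,W)\mid U=u\}$ and $e_\nu(s,u)=T_{F_u}\eta_u(s)-1$. Since $k_\nu$ vanishes at nonpositive arguments, $k_\nu(-D-r,W)=k_\nu(S-r-\Delta,W)$. Assumption 1 gives
$$\theta_\nu(r)-\theta(r)=\mathbb E[\varphi\{Y(0)\}e_\nu(S-r,U)1\{S>r\}],\tag{9}$$
$$m(\nu)=\mathbb E[\Phi(Z)e_\nu(S,U)1\{S>0\}].\tag{10}$$
These identities hold for any bounded function vanishing at nonpositive arguments in place of $k_\nu$. In particular, (9) and (6) give (5). By (6), $e_{\nu^0}=0$ on $(0,L)$, so $m(\nu^0)=0$ and $\theta_{\nu^0}=\theta$.

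2. *Concentration.* Let $\Xi=(\Phi(Z),\varphi(Y))$, so that $\|\Xi\|^2\le2$. Let $\mathcal C$ consist of $\{D\le0\}$ and the events $\{-D>x,W=w\}$ for $x\ge0$. Define
$$\Gamma=\sup_{C\in\mathcal C}\|(\mathbb E_n-\mathbb E)\,\Xi1_C\|.$$
Symmetrize with independent signs $\sigma_i$, and condition on the data. For each $w$, order the $n_w$ observations with $W=w$ by $D$. The sums $\sum_i\sigma_i\Xi_i1_C$ are then partial sums of a martingale. By Doob's inequality, their largest squared norm has expectation at most $8n_w$. The event $\{D\le0\}$ contributes at most $2n$. Hence $\mathbb E\Gamma\le2\sqrt{10/n}$.

   Changing one observation changes $\Gamma$ by at most $2\sqrt2/n$. McDiarmid's inequality gives $\mathbb P(\Gamma\le\epsilon_n)\ge1-\alpha$. We work on this event.

3. *Coverage.* We have $k_\nu(-D-r,W)=\sum_w\int1\{-D>x+r,W=w\}\,\nu_w(dx)$. So for all $\|\nu\|\le M$ and $r\ge0$,
$$\|\hat m(\nu)-m(\nu)\|\le(M+1)\epsilon_n,\qquad|\hat\theta_\nu(r)-\theta_\nu(r)|\le M\epsilon_n.$$
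Thus $\nu^0\in\mathcal N_n$, which proves (i). The same bounds show that the length of $C_n(r)$ is at most
$$4M\epsilon_n+2\sup\{|\theta_\nu(r)-\theta(r)|:\|\nu\|\le M,\ \|m(\nu)\|\le2(M+1)\epsilon_n\}.\tag{11}$$

4. *Consistency.* Take any sequence with $\|\nu_n\|\le M$ and $m(\nu_n)\to0$. By Helly's theorem, $k_{\nu_n}$ converges pointwise along a subsequence. Then $e_{\nu_n}$ converges pointwise and boundedly to some $e$. By (10), injectivity of the kernel embedding, and Assumption 3, $e=0$ almost everywhere for $s\in(0,L)$. By (9),
$$|\theta_{\nu_n}(r)-\theta(r)|\le\int\!\!\int_0^L|e_{\nu_n}(s,u)|\,p(s+r\mid u)\,ds\,P_U(du).$$
The functions $(s,u)\mapsto p(s+r\mid u)$ on $s>0$ vary continuously with $r$ in $L^1$ and tend to zero as $r\to\infty$. They form a relatively compact set, so the bound tends to zero uniformly in $r$ along the subsequence. Since the sequence was arbitrary, (11) tends to zero uniformly in $r$. This proves (ii).

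5. *Rate.* Under the condition in (iii), a change of variables in (9), together with (10), gives $\theta_\nu(r)-\theta(r)=\langle b,m(\nu)\rangle$. The Cauchy–Schwarz inequality and (11) give the stated length. ∎
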